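# Winning Coopetitive Polymatrix Games against No-Regret Opponents: Optimal Schedules and Infinite-Horizon Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

In an iterated coopetitive game, a player wins by finishing ahead of every rival. Mahesh, Bishop, Dinh and Tran-Thanh studied three-player polymatrix games in which one player may pay to alter her opponents' payoff matrices, and gave linear programs that search for winning policies of special forms. We ask when she can win at all, using bounded manipulations, if she knows only that her opponents have no external regret.

We first treat *schedules*, that is, policies fixed in advance. With a known horizon, schedules with one switch come arbitrarily close to the best margin of any schedule, and that margin is computable. With an infinite horizon, schedules that cycle through geometrically growing batches come arbitrarily close to the best.

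Our main result is that the existence of a winning policy in the infinitely repeated game is undecidable, even with at most 162 actions per player. Here the opponents may observe past play, and the manipulator may randomize and adapt to her own payoffs. The result holds whether or not ties count as wins. For winning by a positive margin, it holds even if she observes every action.

## 1 Introduction

Coopetition arises when agents gain from working together but are judged against one another. A firm that wants to lead its market may help one rival in order to overtake a second, and must then change partners before the first rival pulls ahead. Deciding when to switch sides is the characteristic difficulty of such games.

Mahesh et al. [1] formalized this problem as a repeated three-player polymatrix game. One player, the *manipulator*, may change the payoffs that the others receive from interacting with her, at a cost. She wants the highest long-run payoff. They propose two families of policies. A dominance solvable policy repeats one manipulation forever, and a batch coordination policy switches once, halfway through the game. Both families can be searched in polynomial time. This leaves open which games can be won, and how much switching a win requires.

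We study these questions for no-regret opponents. Against this class, a single linear objective needs no switching. Constant play forces the opponents towards the coarse correlated equilibria of the induced game. Conversely, they can answer every round with the worst such equilibrium, so nothing guarantees more.

Winning involves two linear objectives, one for each rival. An opponent who has outperformed a fixed action holds a credit that he can spend later. Each switch may let the opponents exchange credit of one kind for more credit of another. The manipulator must switch often enough to stay ahead of both rivals, but rarely enough that their credit grows more slowly than time. We show that this balance can encode an undecidable problem about matrix products.

Our contributions are the following. Throughout, each policy has some finite bound on its manipulations, and guarantees must hold against all no-regret opponents.

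- **With a known horizon, one switch suffices for schedules** (Theorem 4.1). We give a finite-dimensional formula for the best margin that schedules can guarantee. It also corrects the guarantee stated in [1] for batch coordination policies.
- **With an infinite horizon, geometric cycles suffice for schedules** (Theorem 4.2). We characterize the margin of every schedule and show that cyclic schedules lose arbitrarily little. If some schedule has a positive margin, a terminating search finds one.
- **With an infinite horizon, winning is undecidable** (Theorem 4.3). This covers adaptive, randomized policies that observe their own payoffs. In our games such a manipulator either wins without manipulating or cannot even guarantee a tie, whatever she pays. Winning by a positive margin remains undecidable if she observes all actions.

### 1.1 Related Work

The closest work is [1], whose game, manipulation cost and objective we use. Paying agents to change their behaviour was studied by Monderer and Tennenholtz [2], and for no-regret learners by Zhang et al. [3]. Their designer does not compete with the agents.

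Deng, Schneider and Sivan [4] study an optimizer with one objective who faces one learner. They relate her guarantee to the Stackelberg value, and describe optimal play against mean-based learners as a control problem. Approximate finite-horizon planning is NP-hard against multiplicative weights [5] and against a broad class of mean-based rules [6]. Collina et al. [7] design several learners that are jointly non-manipulable. These results concern one objective. Our difficulty appears only with two, and depends on no particular learning rule.

Undecidability is known for reachability under replicator dynamics [8], and for games on graphs with Boolean combinations of mean-payoff conditions [9]. Our game has no states and no prescribed dynamics. To our knowledge, undecidability has not previously been shown for winning a repeated game against the class of no-regret opponents.

We borrow several tools. Our source problem is emptiness for probabilistic automata, in a form due to Claus [10] and presented by Rote [11]. We convert it using Turakainen's padding [12] and a rank-one reset, as in Blondel and Tsitsiklis [13]. The function $\varphi$ below is an antinorm of the kind used for lower spectral radii [14]. Our penalty for mixed strategies uses the convexity effect behind Siegel's exchange-rate paradox [15].

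## 2 Preliminaries

A three-player polymatrix game has finite action sets $\mathcal A_1,\mathcal A_2,\mathcal A_3$ and six matrices $A_0^{(i,j)}$. Rows are indexed by the action of the recipient $i$. Player 1 is the manipulator. For an opponent $k\in\{2,3\}$, we write $\bar k$ for the other opponent.

A *complete strategy* $m=(x,A^{(2,1)},A^{(3,1)})$ consists of a distribution $x$ on $\mathcal A_1$ and two replacement matrices. When player 1 draws $a\sim x$ and the opponents play $y=(y_2,y_3)$, the payoffs are
$$u_1=A_0^{(1,2)}(a,y_2)+A_0^{(1,3)}(a,y_3)-\sum_{k}\|A^{(k,1)}-A_0^{(k,1)}\|_\infty,$$
$$u_k=A^{(k,1)}(y_k,a)+A_0^{(k,\bar k)}(y_k,y_{\bar k}).$$
Here $\|\cdot\|_\infty$ is the largest absolute entry.

The *lead* over opponent $k$ is $g_k(m,y)=\mathbb E_{a\sim x}[u_1-u_k]$. The *regret vector* $r(m,y)$ has one coordinate for each opponent $k$ and action $b\in\mathcal A_k$. This coordinate is the expected gain of $k$ from replacing $y_k$ by $b$.

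Both functions extend linearly to distributions $\sigma$ over $y$. For every $m$, a Nash equilibrium of the opponents' induced game gives a $\sigma$ with $r(m,\sigma)\le0$. Vector inequalities are coordinatewise, and $|\cdot|$ is the $\ell_1$ norm.

## 3 Problem Setting

The game is repeated with simultaneous moves. Let $G_k(T)$ and $R(T)$ be the sums of the realized leads and regret vectors over the first $T$ rounds.

**Definition 1 (Policies).** A *schedule* is a sequence $m_1,m_2,\dots$ fixed in advance. A *standard* policy chooses $m_t$, possibly at random, from the manipulator's own past choices and payoffs. An *informed* policy also observes all past actions. Every policy must keep its matrices bounded, but the bound may depend on the policy.

Standard policies have the information allowed in [1]. All the policies proposed there are schedules.

Opponents may observe past actions and matrices, and may share random coins. They are *no-regret* against a policy if, almost surely, every coordinate of $R(T)/T$ has limit superior at most zero.

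**Definition 2 (Winning).** A policy *guarantees margin* $v$ if, against all no-regret opponents,
$$\liminf_{T\to\infty}\ \min_k G_k(T)/T\ \ge v\quad\text{almost surely}.$$
It *wins* if it guarantees margin $0$. It *wins strictly* if it guarantees a positive margin.

The definition is unchanged if we ask more of the opponents.

**Proposition 3.1.** *If a policy fails to guarantee $v$, then it also fails against two opponents who share no coins, and each of whom has no regret against every bounded behaviour of the other players.*

In [1] the opponents observe only their own choices and payoffs. Against a schedule, the opponents constructed for Theorems 4.1–4.3 use no observations at all. Thus those theorems, restricted to schedules, also hold with that feedback.

We also consider a known horizon, as batch coordination policies do.

**Definition 3 (Deadline plan).** A *deadline plan* gives a schedule of length $T$ for each $T$, with a common bound on the matrices. Consider any opponents, one pair for each $T$, with $\max_{t\le T}\|R(t)^+\|_\infty/T\to0$ in probability. The plan *guarantees* $v$ if, for all such opponents and all $\epsilon>0$,
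$$\mathbb P\big(\min_kG_k(T)/T\ge v-\epsilon\big)\to1.$$

## 4 Winning Policies

This section states the main results. All proofs are in Appendix A.

### 4.1 Pricing Regret

It is tempting to analyse each batch of a schedule separately. The guarantee for batch coordination policies in [1] does so, and it is false as stated.

For a counterexample, give player 3 one action and payoff zero. Give players 1 and 2 the actions $\{1,2\}$. Player 2 earns $1$ for matching player 1, player 1 earns $4$ at $(2,2)$, and all other payoffs are zero. Let player 1 use action 1 for $T/2$ rounds and then action 2. Best responses in each half would give average payoffs $(2,1,0)$. But player 2 can play action 1 throughout without ever having positive regret, and the payoffs are then $(0,\frac12,0)$.

To account for credit carried between batches, we put prices on regret. For a vector $\pi\ge0$, define
$$z_k(m,\pi)=\min_y\big[g_k(m,y)+\pi\cdot r(m,y)\big].$$
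A *price sequence* is a sequence $\pi_1\ge\pi_2\ge\dots\ge\pi_T\ge0$. Prices cannot rise because credit can be saved for later.

### 4.2 Two-Batch Policies

Let
$$V^*=\sup\ \min_{k\in\{2,3\}}\Big[\tau\, z_k(m,\pi^{(k)})+(1-\tau)\,z_k(\tilde m,\tilde\pi^{(k)})\Big].$$
The supremum is over $\tau\in[0,1]$, complete strategies $m,\tilde m$, and prices $\pi^{(k)}\ge\tilde\pi^{(k)}\ge0$.

**Theorem 4.1.** *No deadline plan guarantees more than $V^*$. Every $v<V^*$ is guaranteed by a plan that plays one complete strategy for $\lfloor\tau T\rfloor$ rounds and another for the remaining rounds. For rational games, $V^*$ is an algebraic number that can be computed exactly.*

### 4.3 Cyclic Policies

**Definition 4 (Cyclic schedule).** Given $\lambda>1$, *batch* $j$ consists of the rounds $t$ with $\lambda^{j-1}\le t<\lambda^j$. A schedule is *cyclic* if it is constant on each batch and its complete strategy is periodic in $j$.

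For a schedule $(m_t)$ and $P>0$, put
$$\Psi_P(T)=\min_k\ \max\Big\{\frac1T\sum_{t\le T}z_k(m_t,\pi_t)\ :\ (\pi_t)\text{ a price sequence},\ |\pi_1|\le P\Big\}.$$

**Theorem 4.2.** *In the infinitely repeated game:*

*(a) The largest margin that a schedule guarantees is $\sup_P\liminf_T\Psi_P(T)$.*

*(b) If a schedule guarantees $v$, then every $v'<v$ is guaranteed by a cyclic schedule with rational data.*

*(c) There is an algorithm that, given a rational game, halts exactly when some schedule wins strictly, and then outputs one.*

### 4.4 Deciding Whether a Winning Policy Exists

The search in Theorem 4.2(c) cannot be turned into a decision procedure, and allowing adaptive policies does not remove the obstacle.

**Theorem 4.3.** *For infinitely repeated rational polymatrix games in which the three players have 12, 162 and 143 actions, each of the following is undecidable:*

1. *whether some standard policy wins;*
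2. *whether some standard policy wins strictly;*
3. *whether some informed policy wins strictly.*

*The first two also remain undecidable for schedules. All these statements hold under the promise that, if the answer is yes, a cyclic schedule wins strictly using pure actions and no manipulation.*

In these games the least manipulation cost of a winning standard policy is either zero or infinite. That cost therefore cannot be approximated within any factor or additive error.

## 5 Warehouse Game

We now describe the games behind Theorem 4.3. Let $\mathcal M$ be a list of six rational $10\times10$ matrices with entries in $[\frac1{20},\frac15]$. Call $\mathcal M$ *shrinking* if some nonempty product of its members has spectral radius below $1$.

**Lemma 5.1.** *It is undecidable whether $\mathcal M$ is shrinking.*

Fix the constants
$$\rho=40,\quad \gamma=\tfrac1{20000},\quad L=168\rho/\gamma,\quad H=4608L,\quad B=40H,\quad K=(\rho+21)L.$$

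**The manipulator's actions.** An action is a pair $a=(k,M)$ with *side* $k\in\{2,3\}$ and $M\in\mathcal M$. Its *nominal leads* are
$$\beta_k(a)=-1,\qquad \beta_{\bar k}(a)=\rho.$$
Assign the twelve actions distinct *rates* $\theta_a\in\{1+\frac1{12},1+\frac2{12},\dots,2\}$.

**The opponents' actions.** Player 2 has twenty *basic* actions $(k,i)\in\{2,3\}\times[10]$, called *goods*. Player 3 has one basic action. Both also have the same 142 *joint* actions:

- two *trades*, buy and sell;
- 140 *jobs*, namely convert$(a',i)$ for $a'\in\mathcal A_1$ and $i\in[10]$, and cash$(k,i)$ for each good $(k,i)$.

**Payoffs.** The manipulator's matrices are zero. The opponents' matrices are
$$A_0^{(k,1)}(y_k,a)=-\beta_k(a)+F_k(y_k,a),$$
$$A_0^{(k,\bar k)}(y_k,y_{\bar k})=W_k(y_k,y_{\bar k})+K\,\mathbb 1[y_{\bar k}\text{ is a job}].$$
For a joint action $e$, set $W_k(e,e)=0$, and $W_k(e,y_{\bar k})=-B$ if $y_{\bar k}\ne e$. The table gives all other nonzero values of $F_k$ and $W_k$.

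| Joint action $e$ | $F_2(e,a)$ | $F_3(e,a)$ | $W_2(b,e)$ for goods $b$ |
|---|---|---|---|
| buy | $-H\theta_a$ | $H\theta_a^2$ | $0$ |
| sell | $H$ | $-H\theta_a$ | $0$ |
| convert$(a',i)$, where $a'=(k,M)$ | $0$ | $-20L\,\mathbb 1[a\ne a']$ | $L$ at $(k,i)$, and $-\rho LM_{hi}$ at each $(\bar k,h)$ |
| cash$(k,i)$ | $\gamma L$ | $\gamma L$ | $L$ at $(k,i)$ |

Note that $|F_k|\le4H$, and that $|W_k(b,\cdot)|\le 8L$ for basic $b$.

Think of player 2's negative regret to a good as the quantity of that good in a warehouse. While the manipulator plays $(k,M)$, the opponents can convert a vector $w$ of side-$k$ goods into the vector $\rho Mw$ of goods of the other side. Trades let them profit when she mixes her actions. Cashing goods covers the losses caused by mixing and manipulation.

### 5.1 Winning Strategy for a Manipulator

**Proposition 5.2.** *If $\mathcal M$ is shrinking, then a cyclic schedule with pure actions and no manipulation wins strictly.*

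She alternates sides while repeating a product of spectral radius below one. Her batches grow by a factor slightly below $\rho$, which keeps both nominal leads positive. The warehouse grows by a still smaller factor, so it becomes negligible.

### 5.2 Counter-Strategy for the Opponents

**Proposition 5.3.** *If $\mathcal M$ is not shrinking, then no standard policy wins, and no informed policy wins strictly.*

In each round she exchanges one unit of one lead for $\rho$ units of the other. The opponents can exchange goods at the same rate, so they copy her. Whatever keeps her leads positive also keeps their warehouse stocked. They can then perform jobs at a constant rate, and the reward $K$ puts them ahead.

Lemma 5.1 and these two propositions prove Theorem 4.3. The same games show that a deadline changes the problem, and that the switch in Theorem 4.1 is needed.

**Corollary 5.4.** *Every Warehouse Game has $V^*\ge(\rho-1)/2$. If $\mathcal M$ is not shrinking, no deadline plan consisting of constant schedules guarantees a positive margin.*

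## 6 Conclusions and Further Work

For schedules, we have described the switching needed against no-regret opponents. One switch suffices with a deadline, and a geometric cycle suffices without one. In the latter setting no algorithm decides whether a win is possible, even when the manipulator can adapt to her payoffs. Any decidable sufficient condition for winning, such as dominance solvability, must therefore miss some winnable games.

Several questions remain. We have not determined the best margin of adaptive policies with a deadline, or whether winning with ties is decidable for informed policies. Our reduction concerns an exact threshold, so the optimal infinite-horizon margin may still be approximable. It would also be interesting to know whether undecidability persists against opponents with no swap regret.

## A Proofs

All increments are bounded. By the Azuma–Hoeffding inequality, realized sums differ from the corresponding sums of conditional expectations by $o(T)$, uniformly over the first $T$ rounds. This holds almost surely in the infinite game, and in probability for deadline plans. We pass between the two kinds of sum without further comment.

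**Proof of Proposition 3.1.** Take no-regret opponents against whom the policy fails with positive probability. By Fubini's theorem, we can fix their coins while keeping both properties. By Egorov's theorem, there is a deterministic $h(t)=o(t)$ such that, with positive probability, the policy fails and all regrets stay below $h(t)$ for all $t$.

Let each opponent switch permanently to regret matching [16] if his regret ever exceeds $h(t)$. Regret matching has no regret against any bounded payoff sequence, so each modified opponent has no regret. On the event just described, play is unchanged. ∎

### A.1 Schedules

**Lemma A.1.** *For any $(m_t,y_t)_{t\le T}$ and any price sequence,*
$$\sum_{t\le T}g_k(m_t,y_t)\ \ge\ \sum_{t\le T}z_k(m_t,\pi_t)-|\pi_1|\max_{t\le T}\Big\|\Big(\sum_{s\le t}r(m_s,y_s)\Big)^+\Big\|_\infty.$$

*Proof.* Write $r_t=r(m_t,y_t)$ and $\pi_{T+1}=0$. By definition, $g_k(m_t,y_t)\ge z_k(m_t,\pi_t)-\pi_t\cdot r_t$. Summation by parts gives
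$$\sum_t\pi_t\cdot r_t=\sum_t(\pi_t-\pi_{t+1})\cdot\sum_{s\le t}r_s.$$
The differences $\pi_t-\pi_{t+1}$ are nonnegative and sum to $\pi_1$. ∎

Fix a schedule, $\eta\ge0$ and $0\le S<T$. Let $\Lambda_k(\eta,S,T)$ be the minimum of $\sum_{S<t\le T}g_k(m_t,\sigma_t)$ over distributions $\sigma_t$ satisfying
$$\sum_{S<s\le t}r(m_s,\sigma_s)\le\eta t\,\mathbf 1\qquad(S<t\le T).$$

**Lemma A.2.** *Some price sequence satisfies*
$$\Lambda_k(\eta,S,T)\le\sum_{S<t\le T}\big[z_k(m_t,\pi_t)-\eta|\pi_t|\big].$$

*Proof.* The linear program is bounded, and playing a Nash equilibrium in every round is feasible. Let $\mu_t\ge0$ be optimal multipliers for the regret constraints, and put $\pi_t=\sum_{s\ge t}\mu_s$. Strong duality gives
$$\Lambda_k=\sum_tz_k(m_t,\pi_t)-\eta\sum_tt|\mu_t|.$$
Finally, $\sum_t t|\mu_t|\ge\sum_t(t-S)|\mu_t|=\sum_t|\pi_t|$. ∎

**Proof of Theorem 4.1.** For the lower bound, take data whose value exceeds $v$. For each $k$, apply Lemma A.1 with price $\pi^{(k)}$ in the first batch and $\tilde\pi^{(k)}$ in the second.

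For the upper bound, fix a schedule of length $T$. Lemma A.2 with $\eta=S=0$ gives a price sequence $(\pi_t^{(k)})$ for each $k$. Consider the points
$$Z_t=\big(z_2(m_t,\pi_t^{(2)}),\,z_3(m_t,\pi_t^{(3)})\big)\in\mathbb R^2.$$
Move their average in direction $(1,1)$ to the boundary of their convex hull. This shows that the average is at most $\tau Z_t+(1-\tau)Z_{t'}$ for some $t\le t'$ and $\tau\in[0,1]$.

Since $\pi_t^{(k)}\ge\pi_{t'}^{(k)}$ for both $k$, these data are admissible in the definition of $V^*$. Hence $\Lambda_k(0,0,T)\le V^*T$ for some $k$. Opponents who follow a minimizer have nonpositive expected cumulative regret at all times, and they hold this lead to $V^*T+o(T)$.

Manipulation raises no lead at a fixed action profile, because a fine never exceeds its cost. Averaging over a Nash equilibrium therefore bounds $z_k$ above uniformly, so $V^*$ is finite. It is the supremum of a semialgebraic set defined over $\mathbb Q$, and quantifier elimination [17] computes it. ∎

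**Proof of Theorem 4.2.** Let $C$ bound the absolute values of all one-round leads and regrets. Then
$$-C(1+|\pi|)\le z_k(m,\pi)\le C,$$
where the upper bound follows by averaging over a Nash equilibrium. Also, $z_k$ is $C$-Lipschitz in $\pi$.

*(a)* Lemma A.1 shows that the schedule guarantees $\liminf_T\Psi_P(T)$ for every integer $P$, and hence guarantees the supremum.

Conversely, suppose it guarantees $v$, and fix $\epsilon\in(0,1)$. We claim that there are $\eta>0$ and $S$ such that
$$\Lambda_k(\eta,S,T)\ge(v-\epsilon)T\quad\text{for both }k\text{ and all large }T.\tag{1}$$
Otherwise, starting from $T_0=0$, we can choose $T_i>(i+1)T_{i-1}$ and $k_i$ with $\Lambda_{k_i}(1/i,T_{i-1},T_i)<(v-\epsilon)T_i$. Let the opponents follow these minimizers in succession. For $T_{i-1}<t\le T_i$, their expected regret is at most $t/i+\sum_{j<i}T_j/j=o(t)$. Yet one expected lead at time $T_i$ is at most $CT_{i-1}+(v-\epsilon)T_i$. This contradicts the guarantee and proves (1).

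Fix $k$ and a large $T$, and take the prices of Lemma A.2. By (1),
$$\sum_{t>S}z_k(m_t,\pi_t)\ge(v-\epsilon)T,\qquad \sum_{t>S}|\pi_t|\le QT,$$
where $Q=(C+|v|+1)/\eta$. Choose $c\in(0,\epsilon)$ with $\epsilon\ln(\epsilon/c)>Q$. Comparison with the harmonic sum shows that, for large $T$, some $s\in(cT,\epsilon T]$ has $s|\pi_s|\le\epsilon T$.

Use the price $\pi_s$ in every round $t\le s$. The resulting price sequence has initial norm at most $P=\epsilon/c$. Its sum of $z_k$ is at least
$$(v-\epsilon)T-Cs-C(1+|\pi_s|)s\ \ge\ (v-\epsilon-3C\epsilon)T.$$
Since $\epsilon$ is arbitrary, (a) follows.

*(b)* Fix $\epsilon>0$ and an integer $P$ with $\liminf\Psi_P>v-\epsilon$. We change the schedule in three steps.

First, round each $m_t$ to a finite set $\mathcal F$ of rational complete strategies. By uniform continuity of $z_k$ on bounded sets, we can keep $\liminf\Psi_P>v-2\epsilon$. Enlarge $C$ to an integer bound valid on $\mathcal F$.

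Second, for a rational $\lambda>1$, make the schedule constant on batches. At the start of each batch, choose a member of $\mathcal F$ that the new schedule has so far used no more often than the old one, and use it throughout the batch. By time $t$, no member is ahead of its old count by more than $(\lambda-1)t+1$. The differences in counts sum to zero, so each has absolute value at most $|\mathcal F|((\lambda-1)t+1)$.

For any price sequence with $|\pi_1|\le P$, the function $t\mapsto z_k(m,\pi_t)$ is bounded by $C(1+P)$ and has total variation at most $CP$. Summation by parts shows that $\Psi_P$ changes by at most
$$|\mathcal F|^2(\lambda-1)C(1+2P)+o(1).$$
For $\lambda$ near $1$, we therefore keep $\liminf\Psi_P>v-3\epsilon$.

Third, choose $\lambda$ and an integer $n$ so that also
$$E:=C(1+P)\big(2(\lambda-1)+\lambda^{-n}\big)<\epsilon.$$
A *window* $(f_{n-1},\dots,f_0)$ lists the strategies of $n$ consecutive batches, with $f_0$ last. Its value is
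$$\psi=\min_k\ \max\ \sum_{h<n}(1-\lambda^{-1})\lambda^{-h}z_k(f_h,\pi^h),$$
where the maximum is over $\pi^{n-1}\ge\dots\ge\pi^0\ge0$ with $|\pi^{n-1}|\le P$.

In $\Psi_P(T)$, prices may be taken constant on each batch, by using the best price that occurs in that batch. The fractions of $[1,T]$ occupied by the batches differ from the weights in $\psi$ by at most $2(\lambda-1)+\lambda^{-n}+o(1)$ in $\ell_1$. Thus every schedule over $\mathcal F$ that is constant on batches satisfies
$$|\Psi_P(T)-\psi(\text{window ending with the batch of }T)|\le E+o(1).\tag{2}$$

All sufficiently late windows therefore have $\psi>v-4\epsilon$. Choose two equal late windows, ending at batches $j$ and $j'\ge j+n$. Repeat the strategies of batches $j+1,\dots,j'$ periodically. Every window of this cyclic schedule is one of those late windows. By (2) and (a), it guarantees $v-5\epsilon$.

*(c)* Enumerate rational cyclic schedules, integers $P,n$, and valid integer bounds $C$. Stop when every window has $\psi>E$. This test consists of finitely many linear programs. By (2) and (a), a schedule that passes wins strictly. By the proof of (b), some schedule passes whenever a strictly winning schedule exists. ∎

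### A.2 Matrix Products

**Proof of Lemma 5.1.** We use the following theorem ([10]; see [11, Theorem 5]). Given five rational row-stochastic $9\times9$ matrices $Q_1,\dots,Q_5$, it is undecidable whether some product $Q_w$, indexed by a word $w$, satisfies $\mathbf e_2^\top Q_w\mathbf e_1>1/9$. With $h=\frac19\mathbf 1-\mathbf e_1$, this condition reads $\mathbf e_2^\top Q_wh<0$. The empty word does not satisfy it.

Let $X:\mathbb R^9\to\mathbb R^{10}$ append to a vector the negative of its sum. Let $Y:\mathbb R^{10}\to\mathbb R^9$ subtract the mean and delete the last coordinate. Put $J=\mathbf 1\mathbf 1^\top/10$. Then $YX=I$, $XY=I-J$, $Y\mathbf 1=0$ and $\mathbf 1^\top X=0$. Define
$$U_i=J+\epsilon XQ_iY\quad(i\le5),\qquad U_6=pq^\top,$$
where $p=\frac1{10}\mathbf 1+\epsilon Xh$ and $q=\mathbf 1+\epsilon Y^\top\mathbf e_2$. We can compute a rational $\epsilon>0$ for which all entries lie in $[\frac1{20},\frac15]$.

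For every word $w$ over $\{1,\dots,5\}$, including the empty word,
$$U_w=J+\epsilon^{|w|}XQ_wY,\qquad q^\top U_wp=1+\epsilon^{|w|+2}\,\mathbf e_2^\top Q_wh,$$
where $|w|$ is the length. Products without $U_6$ are stochastic and have spectral radius $1$. Every other product is a cyclic shift of some $U_6U_{w_1}\cdots U_6U_{w_s}$, whose spectral radius is $\prod_jq^\top U_{w_j}p$. So the list is shrinking exactly when $\mathbf e_2^\top Q_wh<0$ for some $w$. ∎

### A.3 The Manipulator's Strategy

In this subsection there is no manipulation, and we identify an action with its complete strategy.

Fix $\rho'\in(40,80]$. Take a finite or infinite sequence of actions $a_j=(k_j,M_j)$ with alternating sides. Take positive row vectors $c_j$, each with entries within a factor $4$ of one another, such that
$$c_j=\rho'c_{j+1}M_j.\tag{3}$$
Put $\alpha_j=|c_j|+|c_{j+1}|$. Define a price vector $\pi_j$ as follows:

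- goods of side $k_j$ have prices $c_j$, and the other goods have prices $c_{j+1}$;
- player 3's basic action has price $\alpha_j/\theta_{a_j}$;
- joint actions have price zero.

Let $\mathbf b_k$ be the unit vector at one fixed basic action of player $k$.

**Lemma A.3.** *The sequences $\pi_j$ and $\alpha_j$ are nonincreasing. There is $C_0$, depending only on $\rho'$, such that whenever $s\alpha_j\ge C_0$,*
$$s\pi_j-\mathbf b_k\ge0\qquad\text{and}\qquad z_k(a_j,s\pi_j-\mathbf b_k)\ge\beta_k(a_j).$$

*Proof.* By (3), every entry of $c_j$ lies between $2|c_{j+1}|$ and $16|c_{j+1}|$. Hence $c_{j+2}\le c_j$ and $\alpha_{j+1}\le\alpha_j/20$. From index $j$ to $j+1$, one side keeps the prices $c_{j+1}$ and the other drops from $c_j$ to $c_{j+2}$. Player 3's price also drops, since rates lie in $[1,2]$. This proves monotonicity.

Write $\alpha=\alpha_j$ and $\theta=\theta_{a_j}$. We have $\alpha\le161|c_{j+1}|$, and the entries of $c_{j+1}$ are at least $|c_{j+1}|/40$. So every basic action has price at least $\alpha/7000$.

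Call $y$ *quiet* if both actions are basic or both are the same trade. We evaluate $\Phi=\pi_j\cdot r(a_j,y)$ in every case.

- If both actions are basic, $\Phi=0$.
- If both buy, $\Phi=\alpha H\theta-(\alpha/\theta)H\theta^2=0$.
- If both sell, $\Phi=-\alpha H+(\alpha/\theta)H\theta=0$.
- If both play convert$(a_j,i)$, then (3) gives $\Phi=Lc_j(i)(1-\rho/\rho')$.
- If both play convert$(a',i)$ with $a'\ne a_j$, then $\Phi\ge-8L\alpha+20L\alpha/2=2L\alpha$.
- If both play the same cash action, $\Phi\ge L\alpha(\frac1{7000}-2\gamma)>0$.
- In the remaining cases, someone plays an unmatched joint action. His regret to each basic action is at least $B-4H-8L\ge35H$. The other player's regret to each basic action is at least $-16L$. So $\Phi\ge\alpha(35H/2-16L)>0$.

Thus $\Phi=0$ on quiet pairs, and $\Phi\ge\eta\alpha$ on all others, for some $\eta>0$ depending only on $\rho'$.

If $b$ is the basic action selected by $\mathbf b_k$, then
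$$g_k-\mathbf b_k\cdot r=\beta_k(a_j)-W_k(b,y_{\bar k})-K\,\mathbb 1[y_{\bar k}\text{ is a job}].$$
This equals $\beta_k(a_j)$ on quiet pairs, and is always at least $\beta_k(a_j)-8L-K$. Take $C_0=\max\{7000,(8L+K)/\eta\}$. ∎

**Proof of Proposition 5.2.** Let $M_N\cdots M_1$ have spectral radius $\chi<1$, and extend $(M_j)$ periodically. Choose $\rho'\in(40,80]$ and $\lambda\ge2$ with
$$\lambda_0:=\rho'\chi^{1/N}<\lambda<\rho.$$
Let $c_1$ be a positive left Perron eigenvector of the product, and set $c_{N+1}=\lambda_0^{-N}c_1$. Applying (3) backwards $N$ times returns $c_1$. So (3) extends to all $j$, with $c_{j+N}=\lambda_0^{-N}c_j$. Each $c_j$ has entries within a factor $4$ by (3), and $\alpha_j=\Theta(\lambda_0^{-j})$.

Play $a_j=(k_j,M_j)$ in batch $j$, with alternating sides. Batch $j$ has length $(\lambda-1)\lambda^{j-1}+O(1)$. Fix $k$, and pair each batch $j\ge2$ of side $k$ with the batch before it. The pair contributes $(\lambda-1)(\rho-\lambda)\lambda^{j-2}+O(1)$ to the nominal lead over $k$.

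For $T$ in batch $j$, the cumulative nominal lead is at least its value at the end of whichever of batches $j-1$ and $j$ has side $k$. Since $T<\lambda^j$, both average nominal leads have limit inferior at least
$$v_0=(\lambda-1)(\rho-\lambda)/\lambda^3>0.$$

Now fix $n$, and let $T$ lie in batch $j>n$. In each batch $i\in[j-n,j]$, use the price $(C_0/\alpha_j)\pi_i-\mathbf b_k$. In earlier batches, use the price of batch $j-n$. By Lemma A.3 this is a price sequence, and its initial norm is at most some $P=O(\lambda_0^n)$ independent of $T$.

The same lemma gives $z_k\ge\beta_k$ in the last $n+1$ batches. The earlier batches contain at most $\lambda^{-n}T$ rounds. Therefore
$$\liminf_T\Psi_P(T)\ge v_0-O\big((1+\lambda_0^n)\lambda^{-n}\big).$$
Let $n\to\infty$ and apply Theorem 4.2(a). ∎

### A.4 The Opponents' Strategy

Assume that $\mathcal M$ is not shrinking. For $w\in\mathbb R^{10}_{\ge0}$, let $\varphi(w)=\inf_\Pi|\Pi w|$, where $\Pi$ ranges over all products from $\mathcal M$, including the identity. This function is positively homogeneous and superadditive. It also satisfies
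$$\varphi(Mw)\ge\varphi(w)\quad(M\in\mathcal M),\qquad |w|/4\le\varphi(w)\le|w|.\tag{4}$$
Only the bound $|w|/4$ needs an argument. The column sums of a nonempty product are within a factor $4$ of one another. The largest is at least the spectral radius, which is at least $1$.

A *stock* is a pair $s=(s_2,s_3)$ of positive vectors in $\mathbb R^{10}$, each with entries within a factor $4$. Such vectors form a convex cone that contains $Mw$ for every $w>0$ and $M\in\mathcal M$.

**One round.** Condition on the actions and matrices of all earlier rounds. The opponents use fresh coins, so their actions are conditionally independent of the manipulator's move. Leads and regrets in this round are conditional expectations.

Let $x$ be the law of her action. Let $\kappa_k$ be the expected cost of her change to $A_0^{(k,1)}$, and put $\kappa=\kappa_2+\kappa_3$. Let $p_k(y_k)$ be the expected change in player $k$'s payoff from action $y_k$, so that $|p_k(y_k)|\le\kappa_k$.

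Let $b_k$ maximize $p_k$ among basic actions, and let $a^*$ maximize $x$, with fixed tie-breaking. Define
$$\ell=\sum_k\big(\kappa_k+p_k(b_k)\big),\qquad \iota=1-x(a^*),\qquad \delta=\max\{\ell,L\iota\},$$
$$\xi_k=\beta_k(a^*)-\delta/8.$$
Thus $\delta$ measures how much she manipulates or mixes, and $\xi_k$ will bound her lead.

The $k$th term of $\ell$ lies in $[0,2\kappa_k]$. For basic $b$ and any $y_k$, it follows that
$$p_k(b)-p_k(y_k)\le\ell,\qquad \kappa+p_k(b_k)\ge\max\{\ell/2,\kappa_{\bar k}\}.\tag{5}$$
Writing $\beta_k(x)$ for the expected nominal lead, we also have
$$\beta_k(x)\le\beta_k(a^*)+(\rho+1)\iota\le\beta_k(a^*)+\delta/8.\tag{6}$$
Since $K\ge8L$, action $b_k$ always earns at least $-\beta_k(x)+p_k(b_k)$. So every $\sigma$ satisfies
$$g_k(\sigma)\le\beta_k(x)-\kappa-p_k(b_k)+r_{k,b_k}(\sigma).\tag{7}$$

Call $\sigma$ *controlled* if its regret to every joint action is at most $2(\kappa-\rho)$ and $g_2(\sigma)+g_3(\sigma)\le\rho-1-\kappa$. Mixtures of controlled distributions are controlled. We use two sufficient conditions.

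- The regret condition holds if both opponents always play the same joint action and no action has probability above $3/4$. Indeed, the regret is then at most $2\kappa+8H-B/4\le2(\kappa-\rho)$.
- The lead condition holds if regrets to basic actions are nonpositive, by (5) and (7).

Let $\nu$ be the pair $(b_2,b_3)$ if $\kappa\le\rho$, and otherwise a measurably chosen Nash equilibrium of the expected game. In the first case, the regret to a joint action is at most $2\kappa+4H-B\le2(\kappa-\rho)\le0$. In both cases, $\nu$ is controlled and has no positive regret.

**Lemma A.4.** *Let $s$ be a stock, and let $\zeta\in[0,1]$ satisfy $\varphi(s_k)\ge2\zeta$ for both $k$. There are a controlled $\sigma$ and a stock $\tilde s$ such that, for both $k$:*

1. *the regret to good $(k,i)$ is at most $s_k(i)-\tilde s_k(i)$, and player 3's regret to his basic action is nonpositive;*
2. *$\varphi(\tilde s_k)\ge\varphi(s_k)+\zeta\xi_k$;*
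3. *$g_k(\sigma)\le\xi_k$, and also $g_k(\sigma)\le-1$ if $\zeta=1$.*

*Proof.* We first find a controlled $\sigma^0$ with nonpositive regret to basic actions and
$$g_k(\sigma^0)\le\beta_k(x)-\delta/2.\tag{8}$$
If $\ell\ge L\iota$, take $\sigma^0=\nu$ and use (5) and (7).

Otherwise, let $\bar\theta$ and $V$ be the mean and variance of $\theta_a$ under $x$. Then $V\le1/4$, and
$$V=\tfrac12\sum_{a,a'}x(a)x(a')(\theta_a-\theta_{a'})^2\ge\frac{1-\sum_ax(a)^2}{288}\ge\frac{\iota}{288}.$$
Let the opponents jointly buy or jointly sell in the ratio $1:h$, where $h=\bar\theta+V/(2\bar\theta)\in[1,17/8]$. Neither trade has probability above $3/4$. The expected values of $F_2$ and $F_3$ are
$$\frac{HV}{2\bar\theta(1+h)}\qquad\text{and}\qquad\frac{HV}{2(1+h)}.$$
Both are at least $HV/16\ge L\iota$. By (5), regrets to basic actions are at most $\ell-L\iota<0$, so this $\sigma^0$ is controlled. By (7), $g_k\le\beta_k(x)+\ell/2-L\iota$, which gives (8).

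If $\zeta=0$ or $\delta\ge8\rho$, take $\sigma=\sigma^0$ and $\tilde s=s$. By (6) and (8), $g_k\le\beta_k(a^*)-3\delta/8\le\xi_k$. When $\delta\ge8\rho$, we also have $\xi_k\le0$ and $g_k\le-2\rho$. All three claims follow.

In the remaining case, write $a^*=(j,M)$ and put
$$w=\frac{\zeta s_j}{\varphi(s_j)},\qquad f=\frac{\delta}{8\rho}<1,\qquad q=\frac{|w|}L.$$
By (4), $\zeta/L\le q\le4/L\le1/2$. Under a distribution $\omega$, let both opponents play convert$(a^*,i)$ with probability $(1-f)w_i/|w|$, and cash$(j,i)$ with probability $fw_i/|w|$. Set
$$\sigma=(1-q)\sigma^0+q\omega,\qquad \tilde s_j=s_j-w,\qquad \tilde s_{\bar j}=s_{\bar j}+(1-f)\rho Mw.$$
Since $w$ is a multiple of $s_j$ and $w\le s_j/2$, the pair $\tilde s$ is a stock.

No action has probability above $4/13$ under $\omega$. Moreover,
$$g_k(\omega)\le\beta_k(x)-\kappa_{\bar k}-(K-20L).\tag{9}$$
Hence $\omega$ is controlled, and so is $\sigma$.

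For claim 1, cashing gives each opponent $\gamma Lf=21\delta$ in expectation under $\omega$. This covers the loss of at most $20L\iota$ from the $F_3$ term of conversions, and the loss of at most $\ell$ from manipulation in (5). The only other contribution to basic regrets comes from $W_2$. Multiplied by $q$, it is exactly $s-\tilde s$.

For claim 2, homogeneity gives $\varphi(\tilde s_j)=\varphi(s_j)-\zeta$, and we have $\xi_j\le-1$. Superadditivity and (4) give
$$\varphi(\tilde s_{\bar j})-\varphi(s_{\bar j})\ge(1-f)\rho\zeta=\zeta(\rho-\delta/8)=\zeta\xi_{\bar j}.$$

For claim 3, (6), (8) and (9) give
$$g_k(\sigma)\le\beta_k(x)-\delta/4-q(K-20L)\le\xi_k-(\rho+1)\zeta,$$
and $\xi_k\le\rho$. ∎

**Proof of Proposition 5.3.** We now write the round as an argument, so $s_k(t)$ is the side-$k$ stock after round $t$. Call round $t$ *costly* if $\sum_{t'\le t}\kappa(t')>\rho t$. The opponents can determine this before they move.

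They start with the stock $(\mathbf 1,\mathbf 1)$. In a costly round they play $\nu$ and keep their stock, and we redefine $\xi_k(t)=0$. In other rounds they apply Lemma A.4 with a value $\zeta(t)$ specified below. Put $\Xi_k(t)=\sum_{t'\le t}\xi_k(t')$. Three facts hold for every choice of $\zeta$.

**(i)** The cumulative expected regret to a joint action is never positive. After a round that is not costly, it is at most $2(\sum_{t'\le t}\kappa(t')-\rho t)\le0$. A costly round does not increase it.

**(ii)** The cumulative expected regret to a good is at most its initial stock plus any amount later added from outside. This follows by summing claim 1, since stocks stay positive. Player 3's cumulative expected regret to his basic action is nonpositive.

**(iii)** At a costly time $t$, the two cumulative expected leads sum to less than $-t$. So on almost every play with $\liminf_T\min_kG_k(T)/T\ge0$, only finitely many rounds are costly. Claim 3 then gives $\Xi_k(T)\ge G_k(T)-o(T)$.

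*Informed policies.* Let
$$D_k(t)=\Xi_k(t)-\sum_{t'\le t}\frac1{\ln(t'+1)}.$$
If $D_k(t)\ge2$ for both $k$, choose
$$\zeta(t+1)=\min\Big\{1,\ \frac{\varphi(s_2(t))}{D_2(t)},\ \frac{\varphi(s_3(t))}{D_3(t)}\Big\}.$$
Otherwise choose $\zeta(t+1)=0$. The hypothesis of Lemma A.4 holds. Nothing is added to the stock from outside, so the opponents are no-regret by (i) and (ii).

Suppose a play has $\liminf_T\min_kG_k(T)/T>0$. By (iii), from some time on no round is costly and $2\le D_k(t)\le\rho t$. Then $\zeta(t)>0$, and claim 2 gives
$$\varphi(s_k(t))\ge\zeta(t)\big(D_k(t-1)+\xi_k(t)\big)=\zeta(t)\Big(D_k(t)+\frac1{\ln(t+1)}\Big).$$
Consequently,
$$\zeta(t+1)\ge\min\Big\{1,\ \zeta(t)\Big(1+\frac1{\rho t\ln(t+1)}\Big)\Big\}.$$
The series $\sum_t1/(t\ln(t+1))$ diverges, so $\zeta(t)=1$ from some time on. By claim 3, every later round has expected leads at most $-1$, a contradiction. Thus plays with a positive margin have probability zero.

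*Standard policies.* The manipulator's payoff is minus her own cost, so her observations reveal nothing about the opponents. Her moves are a function of her own coins. Their conditional laws given the history depend only on her earlier moves. Hence the costly rounds and the process $\Xi$ are the same whichever of our opponents she faces.

Suppose her policy wins. The opponents who always choose $\zeta=0$ are no-regret by (i) and (ii). By (iii), almost surely only finitely many rounds are costly and
$$\Xi_k(T)\ge-o(T)\qquad(k=2,3).\tag{10}$$

Now let the opponents always choose $\zeta=1$. Before each round, they add $\mathbf 1$ to $s_k$ from outside if $\varphi(s_k)<2$. By superadditivity and (4), each addition raises $\varphi(s_k)$ by more than $2$, so Lemma A.4 applies.

Count the initial stock as the first addition. If the $n$th addition to side $k$ is made after round $t$, claim 2 gives
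$$2>2(n-1)+\Xi_k(t).$$
By (10), there are $o(T)$ additions in the first $T$ rounds. These opponents are therefore no-regret, by (i) and (ii). By claim 3, both expected leads are at most $-1$ in all but finitely many rounds. The policy loses almost surely, a contradiction. ∎

**Proof of Corollary 5.4.** Take any two actions of opposite sides. Set $c_3=\mathbf 1^\top$ and define $c_2,c_1$ by (3). Lemma A.3 with $s=C_0/\alpha_2$ supplies prices for both batches. Taking $\tau=1/2$ gives $V^*\ge(\rho-1)/2$.

If $\mathcal M$ is not shrinking, every $m$ satisfies $\min_k\sup_\pi z_k(m,\pi)\le0$. Otherwise repeating $m$ would win strictly by Theorem 4.2(a), contrary to Proposition 5.3. For a constant schedule, Lemma A.2 therefore gives $\Lambda_k(0,0,T)\le0$ for some $k$. Opponents who follow a minimizer hold that lead to $o(T)$. ∎
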